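# Instance-Optimal Fast Averaging under a Moment Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many random entries of a nonnegative vector must be read to learn its average within a factor $1\pm\varepsilon$, with probability $1-\delta$? Bodas and Shah gave a sufficient number in terms of bounds on the mean, the variance and a higher moment. We determine the optimal expected number separately for each nonzero vector, assuming only a known bound on one moment of order at least two, on an exponential moment, or on the range. Let $\varepsilon\le1/2$, $\delta\le1/4$ and $L=\log(2/\delta)$. Among algorithms that see only values sampled with replacement, a single algorithm comes within a factor $1+O(\sqrt{(\log L)/L})$ of the best one for the vector at hand. The implied constant is absolute: it does not depend on the vector, its length, the moment bound or $\varepsilon$.**

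**We also give explicit bounds on the optimal number, and describe consequences for MapReduce and for averaging over a network.**

***Index Terms*—Averaging, instance optimality, sequential estimation.**

## I. Introduction

Consider a long vector $x_1,\dots,x_n$ of nonnegative numbers whose entries are expensive to obtain. Each may be the result of scanning a file or querying a sensor. We want the average $x_{\rm ave}$ up to a relative error $\varepsilon$, and we accept a failure probability $\delta$. Random sampling does this at a cost that does not grow with $n$, provided the vector is regular enough. Our aim is to find the smallest such cost. Throughout, $L=\log(2/\delta)$ and $\sigma_n^2$ is the variance of the entries.

### A. Main result

Bodas and Shah [1] assume that $\nu\le x_{\rm ave}\le\mu$, that $\sigma_n\le\sigma$, and that a moment of order $k\ge3$ or an exponential moment is bounded. For small $\varepsilon$, their Theorem 1 gives the respective expected sample sizes

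$$\frac{20(\mu^2+\sigma^2)^2}{\nu^4}\cdot\frac L{\varepsilon^2}\qquad\text{and}\qquad\frac{20(\mu^2+\sigma^2)}{\nu^2}\cdot\frac L{\varepsilon^2}.$$

These sizes are the same for all admissible vectors. A nearly constant vector ought to be cheaper than a widely spread one. It cannot be free, however, since the algorithm must rule out a few large entries that it has not seen.

We attach to each vector a number $D$, depending on $\varepsilon$ and the moment bound, that accounts for both effects. For $\varepsilon\le1/2$ and $\delta\le1/4$, Theorem 1 shows the following.

- Given a bound on one moment, our algorithm draws at most $(L+O(\log L))/D$ samples on average.
- Every correct algorithm that sees only values sampled with replacement draws at least $(L-O(\sqrt{L\log L}))/D$ on average, even if it was designed to be fast on this particular vector.

Under the mean and variance bounds alone, $1/D\le2(1+\varepsilon)^2(\mu^2+\sigma^2)/(\varepsilon x_{\rm ave})^2$. Under a bound $\alpha^k$ on the $k$th moment alone, for any fixed $\eta>0$,

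$$\frac1D\le\frac{(2+\eta)\,\sigma_n^2}{\varepsilon^2x_{\rm ave}^2}+O_\eta\!\left(\Big(\frac{\alpha}{\varepsilon x_{\rm ave}}\Big)^{k/(k-1)}\right).$$

Thus the actual mean and variance replace the assumed bounds, and for nearly constant vectors the exponent of $1/\varepsilon$ drops from $2$ to $k/(k-1)$. Our absolute constants are large and unoptimized, so the gain in the leading constant is a statement about small $\delta$.

### B. Related work

For a sample size fixed in advance, the worst case is well understood. Catoni [2] obtained the optimal leading constant $2$ under a variance bound, and Lee and Valiant [3] matched it with an estimator that does not use the variance. Huber [4], [5] obtained the same constant for relative error. Van Parys and Zwart [6] found the exact worst-case error exponent for symmetric moment classes. In these works, a prescribed accuracy is guaranteed by sizing the sample for the hardest member of the class.

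The closest earlier result is that of Dagum, Karp, Luby and Ross [7]. For values in $[0,1]$, their sequential algorithm is optimal on every distribution up to a constant factor. Later work gives more practical stopping rules [8], constant-factor instance optimality in related models [9], and sharper schemes for Bernoulli data [10]. Theorem 1 replaces the constant factor of [7] by one that tends to $1$ uniformly as $\delta\to0$, and it covers unbounded entries.

Our intervals are empirical likelihood intervals [11], in a dual form developed in [12]–[14]. Related divergences govern sequential identification and confidence intervals as $\delta\to0$ with the instance fixed [13], [15], [16]. That theory suggests the formula $L/D$, and we claim no novelty for the formula. The usual deviation bounds, such as those of [17], add the logarithm of the sample size to $L$. This extra term dominates when $\varepsilon$ or the average is very small. Our contribution is optimality that is uniform in the instance and the accuracy.

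Two facts make this possible: a deviation bound free of the sample size (Step 1), and a growth inequality for the interval width (Step 4). Deviation bounds of this kind are known for finite alphabets [18] and for one-parameter products [19]. Step 1 uses the shrinking argument of Blum and Kalai [20]. Pilot samples go back to Stein [21], inequalities like those of Step 3 appear in [22], and the lower bound uses Wald's change of measure [23].

### C. Application

Section III revisits the two settings of [1], MapReduce and consensus over a graph. In both, the number of samples can now be decided by the data.

## II. Main result

This section describes the algorithm and proves matching bounds on the expected number of samples.

### A. Problem statement

Let $I$ be $[0,\infty)$ or an interval $[0,b_0]$. Let $\Phi$ be continuous on $I$, with $\Phi(0)=0$ and with $\Phi(x)/x^2$ positive and nondecreasing for $x>0$. Both $I$ and $\Phi$ are known. Our only regularity condition is the following.

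[M] *Moment bound:* The entries lie in $I$, are not all zero, and satisfy $\frac1n\sum_j\Phi(x_j)\le1$.

Each hypothesis of [1] gives such a bound by itself, as does that of [7]:

| Hypothesis | $I$ | $\Phi(x)$ |
|---|---|---|
| [C1]: $\nu\le x_{\rm ave}\le\mu$, $\sigma_n\le\sigma$ | $[0,\infty)$ | $x^2/(\mu^2+\sigma^2)$ |
| [C2a]: $\frac1n\sum x_j^k\le\alpha^k$, $k\ge3$ | $[0,\infty)$ | $(x/\alpha)^k$ |
| [C2b]: $\frac1n\sum x_j^3e^{\rho x_j}\le\beta$ | $[0,\infty)$ | $x^3e^{\rho x}/\beta$ |
| Entries in $[0,1]$ | $[0,1]$ | $x^2$ |

A *sampler* observes the values $X_1,X_2,\dots$ of independent, uniformly chosen entries. It may randomize, and it is told neither $n$ nor the positions. It stops after an almost surely finite number $N$ of samples and returns $\hat Y$. It is *correct* if, for every vector of any length that satisfies [M],

$$\mathbb P\big(|\hat Y-x_{\rm ave}|\ge\varepsilon x_{\rm ave}\big)\le\delta.\tag{1}$$

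For a finitely supported law $R$ on $I$, write $Rf$ for the expectation of $f$ and $\mu_R$ for the mean. Write $G_R(f)=\exp(R\log f)$ for the geometric mean of $f\ge0$. A *lower function* has the form $z+x$ with $z\ge0$. An *upper function* has the form $z-x+y(\Phi(x)-1)$ with $y\ge0$, and must be nonnegative on $I$. For $h>0$, optimize over these functions to define

$$\begin{aligned}A(R,h)&=\sup_z\big\{e^{-h}G_R(z+x)-z\big\},\\ B(R,h)&=\inf_{z,y}\big\{z-e^{-h}G_R\big(z-x+y(\Phi-1)\big)\big\}.\end{aligned}\tag{2}$$

These are convex programs in one and two variables. The value $B=-\infty$ is allowed.

Let $\mathcal P$ be the set of finitely supported laws $Q$ on $I$ with $Q\Phi\le1$. Let $P\in\mathcal P$ be the law of a random entry of the given vector, so that $\mu_P=x_{\rm ave}$. Abbreviate $A(h)=A(P,h)$ and $B(h)=B(P,h)$. Step 2 shows that these are the smallest and largest means of laws $Q\in\mathcal P$ with Kullback–Leibler divergence $\mathrm{KL}(P\|Q)\le h$. Define $D>0$ by

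$$(1-\varepsilon)B(D)=(1+\varepsilon)A(D).\tag{3}$$

Step 3 shows that $D$ exists and is unique. It is the radius at which one answer ceases to be valid for all admissible laws near $P$.

### B. Proposed Algorithm and its properties

*Algorithm:* There are two phases.

1. *Pilot.* For $m=1,2,4,\dots$, draw $m$ fresh samples, with empirical law $\hat P$. Stop and set $M=m$ as soon as
$$B(\hat P,\ell/m)-A(\hat P,\ell/m)\le16\,\ell\,\varepsilon\,\mu_{\hat P}\quad\text{for all integers }\ell\ge1.\tag{4}$$
2. *Estimation.* Draw fresh samples in batches of size $M$. After $j$ batches, let $\hat P$ be the empirical law of these $jM$ samples, and put
$$\ell_j=L+2\log L+4\log j+15.$$
Stop as soon as
$$(1-\varepsilon)B\big(\hat P,\tfrac{\ell_j}{jM}\big)<(1+\varepsilon)A\big(\hat P,\tfrac{\ell_j}{jM}\big),$$
and return any number strictly between the two sides. $\diamond$

The left side of (4) is bounded above uniformly in $\ell$, so only finitely many $\ell$ need checking when $\mu_{\hat P}>0$. An all-zero sample fails at $\ell=1$.

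**Theorem 1 (Number of Samples):** There is an absolute constant $C$ such that the following holds for every $I$ and $\Phi$ as above, every $\varepsilon\in(0,1/2]$ and $\delta\in(0,1/4]$, and every vector satisfying [M].

1. The algorithm is correct, and on this vector
$$\mathbb EN\le\frac{L+C\log L}{D}.$$
2. On this vector, every correct sampler has
$$\mathbb EN\ge\Big(1+C\sqrt{\tfrac{\log L}{L}}\Big)^{-1}\frac LD.$$

**Corollary 1 (Explicit Bounds):** In the setting of Theorem 1, choose $\Phi$ from the table. Under [C1],

$$\frac1D\le\frac{2(1+\varepsilon)^2(\mu^2+\sigma^2)}{\varepsilon^2x_{\rm ave}^2}.$$

In the other three cases, for any $\eta\in(0,1)$ and $t=(1-\eta)\varepsilon x_{\rm ave}$,

$$\frac1D\le\frac{2\sigma_n^2}{t^2}+\frac{2b}{t},\qquad b=\begin{cases}\alpha\big(\alpha/(\eta\varepsilon x_{\rm ave})\big)^{1/(k-1)}&\text{under [C2a]},\\ \max\big\{1,\ x_{\rm ave},\ \rho^{-1}\log\big(\beta/(\eta\varepsilon x_{\rm ave})\big)\big\}&\text{under [C2b]},\\ 1&\text{for entries in }[0,1].\end{cases}$$

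*Proof:* (of Theorem 1) Step 1 shows that (2) gives confidence intervals. Steps 2–4 study their width at the true law. Steps 5 and 6 analyze the algorithm, and Step 7 proves the lower bound. Below, $C$ denotes absolute constants that may change from line to line. Note that $L\ge\log8>2$.

**Step 1:** Let $\hat P$ be the empirical law of $m$ independent samples from $Q\in\mathcal P$. For every $\ell\ge1$,

$$\mathbb P\big(\mu_Q<A(\hat P,\ell/m)\ \text{ or }\ \mu_Q>B(\hat P,\ell/m)\big)\le\ell^2e^{10-\ell}.$$

*Proof:* (of Step 1) Work with functions on the support of $Q$. Let $\mathcal G$ be the set of $g\ge-1$ in the span of $x-\mu_Q$ and $\Phi-Q\Phi$. It is compact and convex, contains $0$, and has dimension at most two. The function $S(g)=\sum_{i\le m}\log(1+g(X_i))$ is concave on $\mathcal G$, with $S(0)=0$.

On the event in question, some lower or upper function $f$ satisfies $G_{\hat P}(f)>e^{\ell/m}Qf$. This forces $Qf>0$, and then $g=f/Qf-1$ lies in $\mathcal G$ and has $S(g)>\ell$. We bound the probability that such a $g$ exists.

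Put $\kappa(g)=Q[g^2/(1+|g|)]$. This functional is convex and even, and $\kappa(sg)\ge s^2\kappa(g)$ for $s\in[0,1]$. For $u\ge-1$,

$$\sqrt{1+u}\le1+\frac u2-\frac{u^2}{8(1+|u|)},\qquad\frac1{1+u/2}\le1-\frac u2+\frac{u^2}{1+|u|}.$$

Hence, for fixed $g\in\mathcal G$,

$$\mathbb Ee^{S(g)}=1,\qquad\mathbb Ee^{S(g)/2}\le e^{-m\kappa(g)/8},\qquad\mathbb Ee^{-S(g/2)}\le e^{m\kappa(g)}.$$

Let $\mathcal K=\{g\in\mathcal G:\kappa(g)\le32\ell/m\}$. Let $\langle\cdot\rangle$ denote the average over a point $U$ uniform on $\mathcal K$, with volume taken in the span of $\mathcal K$. The random variables

$$Z_1=\langle e^{S(U)}\rangle,\qquad Z_2=\big\langle e^{S(U)/2}\,\mathbf 1\{\kappa(U)\ge8\ell/m\}\big\rangle,\qquad Z_3=\langle e^{-S(U/2)}\rangle$$

have expectations at most $1$, $e^{-\ell}$ and $e^{32\ell}$.

Suppose that $Z_3\le e^{33\ell}$, and set $\gamma=1/(33\ell)$. Jensen's inequality gives $\gamma\langle S(U/2)\rangle\ge-1$. For $g\in\mathcal K$, the point $U_g=(1-\gamma)g+\gamma U/2$ is uniform on a subset of $\mathcal K$ of relative volume at least $(66\ell)^{-2}$. By concavity,

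$$\langle S(U_g)\rangle\ge(1-\gamma)S(g)-1.$$

Now let $S(g)>\ell$. If $g\in\mathcal K$, Jensen's inequality gives $Z_1\ge(66\ell)^{-2}e^{\ell-34/33}$.

If $g\notin\mathcal K$, scale $g$ toward $0$ until $\kappa(g)=32\ell/m$. Concavity keeps $S(g)\ge0$. Since $(1-\gamma)g/2$ is the midpoint of $U_g$ and $-\gamma U/2$,

$$\kappa(U_g)\ge\tfrac12\big((1-\gamma)^2-\gamma\big)\frac{32\ell}m\ge\frac{8\ell}m.$$

Therefore $Z_2\ge(66\ell)^{-2}e^{-1/2}$.

By Markov's inequality for $Z_3$, $Z_1$ and $Z_2$, the total probability is at most

$$e^{-\ell}\big[1+(66\ell)^2(e^{34/33}+e^{1/2})\big]\le5(66\ell)^2e^{-\ell}\le\ell^2e^{10-\ell}.\qquad\blacksquare$$

**Step 2:** Fix $h>0$. Every $Q\in\mathcal P$ with $\mathrm{KL}(P\|Q)\le h$ has its mean in $[A(h),B(h)]$, and the endpoints are attained by such laws $Q^-$ and $Q^+$. Moreover, there are a lower function $f^-$ and an upper function $f^+$, with parameters $z^-$ and $z^+$, such that

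$$f^\pm(x)\,Q^\pm\{x\}=\Gamma^\pm P\{x\}\quad(x\in I),\qquad G_P(f^\pm)=e^h\,\Gamma^\pm,\tag{5}$$

where $\Gamma^-=z^-+A(h)>0$ and $\Gamma^+=z^+-B(h)\ge0$.

*Proof:* (of Step 2) For $f\ge0$, Jensen's inequality gives

$$Qf\ge e^{-\mathrm{KL}(P\|Q)}G_P(f).\tag{6}$$

Applying this to lower and upper functions proves the first claim.

Next, maximize the mean over Borel laws $Q$ on $I$ with $Q\Phi\le1$ and $\mathrm{KL}(P\|Q)\le h$. With the convention $\Phi=\infty$ outside $I$, all such laws satisfy

$$Q\big[x\,\mathbf 1\{x>b\}\big]\le b/\Phi(b),\tag{7}$$

which tends to $0$ as $b\to\infty$. Both constraints are lower semicontinuous. So the feasible set is weakly compact, the mean is continuous on it, and a maximizer $Q^+$ exists. By Carathéodory's theorem, its part outside the support of $P$ can be replaced by finitely many atoms with the same mass, mean and $\Phi$-moment. Thus we may take $Q^+\in\mathcal P$.

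For small $s>0$, the law obtained from $P$ by moving a fraction $s$ of its mass to $0$ satisfies both constraints strictly. Hence the constraints have Lagrange multipliers $y,\Gamma^+\ge0$ obeying complementary slackness. Differentiating the Lagrangian at $Q^+$ toward the point mass at $x\in I$ gives

$$f^+(x):=\Gamma^++\mu_{Q^+}-x+y(\Phi(x)-1)\ \ge\ \Gamma^+\frac{P\{x\}}{Q^+\{x\}},$$

where the ratio is $0$ off the support of $P$. So $f^+$ is an upper function. Both sides have $Q^+$-expectation $\Gamma^+$, which proves the first identity in (5). The second follows, because either $\Gamma^+=0$ or $\mathrm{KL}(P\|Q^+)=h$. Using $f^+$ in (2) gives $B(h)\le\mu_{Q^+}$, so equality holds.

For $Q^-$, minimize the mean over laws on $\operatorname{supp}P\cup\{0\}$, subject only to $\mathrm{KL}(P\|Q)\le h$. The same argument gives (5) with $f^-(x)=\Gamma^--\mu_{Q^-}+x$. The inequality at $x=0$ gives $\Gamma^-\ge\mu_{Q^-}>0$, so $f^-$ is a lower function. By (5), $Q^-\le P$ above $\mu_{Q^-}$ and $Q^-\ge P$ below it. As $\Phi$ is increasing, $Q^-\Phi\le P\Phi\le1$. Hence $Q^-\in\mathcal P$, and $\mu_{Q^-}=A(h)$ as before. ■

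We record some consequences. Define the following functions of $h$:

$$\omega^+=B-\mu_P,\qquad\omega^-=\mu_P-A,\qquad\omega=\omega^++\omega^-,\qquad\Gamma=\Gamma^++\Gamma^-.$$

On the support of $P$, let $W^\pm(x)=\log(P\{x\}/Q^\pm\{x\})$. Then $f^\pm=\Gamma^\pm e^{W^\pm}$ there, and $PW^\pm=h$ whenever $\Gamma^\pm>0$. Since $Pf^\pm\le\Gamma^\pm+\omega^\pm$ and $Pe^{-W^\pm}\le1$,

$$\Gamma^\pm P\big[(W^\pm)^2\big]\le\Gamma^\pm P\big[e^{W^\pm}+e^{-W^\pm}-2\big]\le\omega^\pm.\tag{8}$$

The arithmetic–geometric mean inequality and (5) give $e^h\Gamma\le\Gamma+\omega$. Therefore

$$A(h)\le\Gamma(h)\le\omega(h)/h.\tag{9}$$

By (2), the functions $\omega^\pm$ are concave and nondecreasing. Also $\omega(s)\le z^++z^--e^{h-s}\Gamma(h)$, with equality at $s=h$. Hence $\omega'(h)=\Gamma(h)$ wherever the derivative exists.

**Step 3:** For all $h,b>0$,

$$\omega^-\le\sigma_n\sqrt{2h}+\mu_Ph,\qquad\omega^+\le\sigma_n\sqrt{2h}+bh+(Q^+-P)(x-b)_+.\tag{10}$$

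Equation (3) has a unique solution, and it satisfies

$$D\le\log\frac{1+\varepsilon}{1-\varepsilon},\qquad A(D)\ge\frac{\mu_P}3,\qquad\varepsilon\mu_P\le\omega(D)\le4\varepsilon A(D)\le2A(D).\tag{11}$$

*Proof:* (of Step 3) Suppose that $f\ge Pf-b$ on $I$ and $\mathrm{KL}(P\|Q)\le h$. For $s>0$, put $g=(f-Pf)/(b+s)$. Then $1+g\ge s/(b+s)$, so $\log(1+g)\ge g-g^2(b+s)/(2s)$. By (6), $Qg\ge\log Q(1+g)\ge P\log(1+g)-h$. This gives

$$Pf-Qf\le\frac{\operatorname{Var}_Pf}{2s}+(b+s)h.$$

The infimum of the right side over $s$ is $\sqrt{2h\operatorname{Var}_Pf}+bh$. Taking $f=x$ with $b=\mu_P$, and then $f=-\min(x,b)$, proves (10).

By (7) and (10), $\omega^\pm(h)\to0$ as $h\to0$. The function $A$ is convex and positive, and (2) gives $A(h)\le e^{-h}\mu_P$. So it decreases strictly to $0$. Thus $B/A$ increases continuously and strictly from $1$ to $\infty$, and $B/A\ge e^h$. This proves existence, uniqueness and the bound on $D$. The rest follows because, at $h=D$, we have $\omega=\varepsilon(A+B)$ and $\mu_P\le B\le3A$. ■

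**Step 4:** For every $h>0$, $\ \omega\le144\,h\,(\Gamma+\omega)$. Consequently,

$$\omega(H)\ge e^{-H}(H/h)^{1/144}\,\omega(h)\qquad(H\ge h),\tag{12}$$

$$\omega(h)\le2880\,D\,\Gamma(h)\qquad(D\le h\le5D/4).\tag{13}$$

*Proof:* (of Step 4) Write $z=z^+$ and $Z=z^++z^-=\Gamma+\omega$. Note that $z\ge\mu_P>0$ and $z\ge\Gamma^+$.

Let $x\in I$ with $x\ge2z$. From $f^+(2z)\ge0$ we get $y(\Phi(2z)-1)\ge z$. Since $\Phi(x)/x^2$ is nondecreasing, $\Phi(x)-1\ge(x/2z)^2(\Phi(2z)-1)$. Hence

$$f^+(x)\ge z-x+\frac{x^2}{4z}=\frac{(x-2z)^2}{4z}.\tag{14}$$

We use this to bound the variance. Let $x$ be in the support of $P$. If $x\ge6z$, then $f^+(x)\ge x^2/(9z)\ge4\Gamma^+$. In particular $f^+(x)>0$, so $\Gamma^+>0$, and

$$\Gamma^+\big(e^{W^+}+e^{-W^+}-2\big)=\frac{(f^+-\Gamma^+)^2}{f^+}\ge\frac9{16}f^+\ge\frac{(x-A)^2}{16Z}.$$

If $x<6z$, then

$$\Gamma^-\big(e^{W^-}+e^{-W^-}-2\big)=\frac{(x-A)^2}{z^-+x}\ge\frac{(x-A)^2}{6Z}.$$

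Now (8) gives $\sigma_n^2\le P(x-A)^2\le16Z\omega$.

By (14), $f^+\ge z\ge\Gamma^+$ above $4z$, so $Q^+\le P$ there by (5). Applying (10) with $b=4z$ gives

$$\omega\le2\sqrt{32hZ\omega}+5hZ.$$

Solving this quadratic inequality yields $\omega\le144hZ$.

It follows that $(\log\omega)'\ge1/(144h)-1$ almost everywhere, and integration gives (12). For $D\le h\le5D/4$, concavity and (11) give $\omega^-(h)\le5\mu_P/6$ and $\omega(h)\le5\mu_P/2$. Thus $\omega(h)\le15A(h)\le15\Gamma(h)$ by (9), and (13) follows. ■

In Steps 5 and 6, the symbols $A,B,\omega,\Gamma^\pm,W^\pm$ without an argument refer to $h=D$. Let $\hat P$ be an empirical law of samples from $P$. Inserting $f^\pm$ in (2) and using $e^u\ge1+u$, we get for every $s>0$

$$B(\hat P,s)\le B-\Gamma^+(\hat PW^+-s),\qquad A(\hat P,s)\ge A+\Gamma^-(\hat PW^--s).\tag{15}$$

**Step 5:** The pilot satisfies $\mathbb E[MD]\le256$ and $\mathbb E\log_+\frac1{MD}\le C$.

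*Proof:* (of Step 5) Consider the pilot test with $m$ samples, and put $a=mD$.

First let $a\ge64$. The two variables $\Gamma^\pm\hat PW^\pm$ have nonnegative means. By (8) and (9), their variances sum to at most $\Gamma\omega/m\le\omega^2/a$. By Chebyshev's inequality, with probability at least $3/4$ both are at least $-\omega/4$.

On that event, (15) with $s\to0$ and (11) give $\mu_{\hat P}\ge A-\omega/4\ge A/2$. They also give, for every $\ell\ge1$,

$$B(\hat P,\ell/m)-A(\hat P,\ell/m)\le\frac32\omega+\frac{\ell\omega}a\le2\ell\omega\le16\,\ell\,\varepsilon\,\mu_{\hat P}.$$

So the test passes. Let $m_0<128/D$ be the first power of two with $m_0D\ge64$. The tests are independent, so $\mathbb P(M\ge2^im_0)\le4^{-i}$. Hence $\mathbb EM\le2m_0\le256/D$.

Now let $a\le1$. Put $H=D/\sqrt a=\sqrt a/m\le1$ and $\ell=\lceil a^{-1/600}\rceil$. By (11) and (12),

$$\omega(H)\ge e^{-1}a^{-1/288}\,\varepsilon\mu_P.$$

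This exceeds $16\ell^2\varepsilon\mu_P$ once $a$ is below an absolute constant.

For such $a$, suppose that the test passes and $\mu_{\hat P}\le\ell\mu_P$. Then the interval at level $\ell$ misses the mean of one of the two extremal laws at radius $H$. By Pinsker's inequality, $m$ samples from either law are within total variation $\sqrt{mH/2}\le a^{1/4}$ of $m$ samples from $P$. Markov's inequality for $\mu_{\hat P}$ and Step 1 now give

$$\mathbb P(M=m)\le\frac1\ell+2\ell^2e^{10-\ell}+2a^{1/4}\le Ca^{1/600}.$$

After enlarging $C$, the final bound holds for all $a\le1$. Multiplying by $\log(1/a)$ and summing over powers of two proves the second claim. ■

**Step 6:** Part 1 of the theorem holds.

*Proof:* (of Step 6) Condition on $M$, which is independent of the second phase. Since $\ell_j\le10Lj$, Step 1 shows that the probability that some interval in that phase misses $\mu_P$ is at most

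$$\sum_j\ell_j^2e^{10-\ell_j}\le100e^{-5}e^{-L}\sum_jj^{-2}\le\delta.$$

If none misses, the output lies strictly between $(1-\varepsilon)\mu_P$ and $(1+\varepsilon)\mu_P$. This proves (1).

To count samples, define

$$W=\frac{(1-\varepsilon)\Gamma^+W^++(1+\varepsilon)\Gamma^-W^-}{(1-\varepsilon)\Gamma^++(1+\varepsilon)\Gamma^-}.$$

Then $PW=D$. By convexity, (8) and (13), $PW^2\le3\omega/\Gamma\le CD$. By (3) and (15), the stopping condition holds after batch $j$ whenever $\sum_{i\le jM}W(X_i)>\ell_j$.

Let $V_j$ be the sum of $W$ over batch $j$, and put $a=MD$. The $V_j$ are i.i.d., with mean $a$ and second moment at most $a^2+Ca$. Also $4\log j\le4\log(4L/a)+ja/L$. So the number of batches is at most the first time $J$ at which the walk with steps $V_j-a/L$ exceeds

$$\theta=L+2\log L+15+4\log_+(4L/a).$$

Lorden's inequality [24] states that, for a walk with i.i.d. steps $\xi$ of positive mean, the expected overshoot of any level $\theta\ge0$ is at most $\mathbb E[\xi_+^2]/\mathbb E\xi$. Together with Wald's identity, it gives

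$$(1-1/L)\,a\,\mathbb E[J\mid M]\le\theta+2a+C.$$

The pilot uses fewer than $2M$ samples, so $N\le2M+MJ$. Averaging over $M$ with Step 5 yields $D\,\mathbb EN\le L+C\log L$. ■

**Step 7:** Part 2 of the theorem holds.

*Proof:* (of Step 7) Put $H=(1+\frac1{2L})D$ and $\gamma=1/\lceil10^5L\rceil$. By (11) and (13), $\omega'\ge\varepsilon\mu_P/(2880D)$ almost everywhere on $[D,H]$. With (3), this gives

$$(1-\varepsilon)B(H)-(1+\varepsilon)A(H)\ge\frac{\omega(H)-\omega(D)}2\ge\frac{\varepsilon\mu_P}{11520L}.$$

Take the extremal laws $Q^\pm$ at radius $H$, and set $R^\pm=(1-\gamma)Q^\pm+\gamma P\in\mathcal P$. Then $\mathrm{KL}(P\|R^\pm)<H$ by convexity, and

$$(1-\varepsilon)\mu_{R^+}-(1+\varepsilon)\mu_{R^-}\ge\varepsilon\mu_P\Big(\frac{1-\gamma}{11520L}-2\gamma\Big)>0.\tag{16}$$

We may assume that $R^\pm$ have rational weights. Indeed, before mixing, round the weights of $Q^\pm$ at nonzero points slightly down to rationals and move the surplus to $0$. This preserves the moment bound and the strict inequalities. Each $R^\pm$ is then the law of a random entry of a vector satisfying [M].

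On the support of $P$, let $T^\pm(x)=\log(P\{x\}/R^\pm\{x\})$, so that $T^\pm\le\log(1/\gamma)$. Put $K=2+\log(1/\gamma)$. The elementary inequality $w^2\le(2+w_+)(e^{-w}-1+w)$ gives $P[(T^\pm)^2]\le KH$.

Run a correct sampler on $P$. We may assume $\mathbb EN<\infty$. Let $S^\pm=\sum_{i\le N}T^\pm(X_i)$, and let $\mathcal E^\pm$ be the event that the output is an error for $R^\pm$. By (16), at least one of these events always occurs. Changing measure gives $\mathbb E[e^{-S^\pm}\mathbf 1_{\mathcal E^\pm}]\le\delta$, and hence

$$\mathbb E\,e^{-\max(S^+,S^-)}\le2\delta.$$

By Jensen's inequality, $\mathbb E\max(S^+,S^-)\ge L':=L-\log4$.

On the other hand,

$$\max(S^+,S^-)\le HN+\sum_\pm\big|S^\pm-N\,PT^\pm\big|.$$

Put $u=H\,\mathbb EN$. Wald's second identity bounds the second moment of each term in the sum by $Ku$. Therefore $L'\le u+2\sqrt{Ku}$, which implies

$$u\ge\frac{L'}{\big(1+2\sqrt{K/L'}\big)^2}.$$

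Since $L'\ge L/3$, $K\le C\log L$ and $H=(1+\frac1{2L})D$, part 2 follows. This finishes Step 7 and the proof of Theorem 1. ■

*Proof:* (of Corollary 1) Take $h=D$, and write $q^\pm$ for the mass functions of $Q^\pm$. By Jensen's inequality, $\sum\sqrt{q^+q^-}\ge Pe^{-(W^++W^-)/2}\ge e^{-D}$. Thus $\sum(\sqrt{q^+}-\sqrt{q^-})^2\le2D$. Under [C1], (3) and the Cauchy–Schwarz inequality give

$$\frac{2\varepsilon\mu_P}{1+\varepsilon}\le\omega=\sum x\big(\sqrt{q^+}+\sqrt{q^-}\big)\big(\sqrt{q^+}-\sqrt{q^-}\big)\le2\sqrt{\mu^2+\sigma^2}\,\sqrt{2D}.$$

This is the first bound.

In the other cases $b\ge\mu_P$ and $Q^+(x-b)_+\le\eta\varepsilon\mu_P$. The latter follows from (7), or is trivial when $I=[0,1]$. Equation (3) forces $\max(\omega^+,\omega^-)\ge\varepsilon\mu_P$. So (10) gives

$$t\le\sigma_n\sqrt{2D}+bD\le\frac t2+\Big(\frac{\sigma_n^2}t+b\Big)D,$$

which is the second bound. ■

*Remark:* Suppose that $\Phi$ comes from [C2a] or [C2b], and that the vector also satisfies [C1] with strict inequalities. For all sufficiently small $\varepsilon$, depending on the vector and these bounds but not on $\delta$, part 2 holds even for samplers that are correct only under both [C1] and [M]. Indeed, Step 7 uses correctness only at $R^\pm$. By (11) and Pinsker's inequality, these laws approach $P$ in total variation as $\varepsilon\to0$. Since $x^2$ is uniformly integrable over $\mathcal P$, they eventually satisfy [C1]. In this regime, knowing $\nu$, $\mu$ and $\sigma$ does not lower the leading term.

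## III. Applications

### A. MapReduce

*The problem:* A query assigns a number $x_j$ to each of $n$ files, and the answer is their average. Obtaining $x_j$ costs one Map task. We assume [M].

*Server allocation algorithm:* Each Map task processes an independent, uniformly chosen file. The reducer groups the results in the order in which the tasks were issued, so that processing times do not bias the sample. It applies the tests of Section II-B, which depend only on histograms, and requests more tasks until the stopping rule is met. $\diamond$

*Performance:* Theorem 1 applies to the number of Map tasks, query by query. For example, suppose that the query asks for the unknown fraction $p>0$ of files containing a given string. Letting $\eta\to0$ in Corollary 1 bounds the expected number of tasks by

$$\frac{2(1-p+\varepsilon)}{\varepsilon^2p}\,(L+C\log L).$$

No lower bound on $p$ has to be supplied.

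### B. Consensus over Graphs

*The problem:* Node $j$ of a connected graph holds $x_j$, and the values satisfy [M]. A random walk with uniform stationary law is available. Let $T_{\rm mix}(\xi)$ be a number of steps after which the walk is within total variation $\xi$ of uniform, from any start.

*Consensus algorithm:* As in [1], a token walks on the graph and collects values. Before its $i$th sample it takes $T_{\rm mix}(\delta/(2i^2))$ steps. It feeds the values to our algorithm and broadcasts the output. $\diamond$

*Analysis:* The collected values can be coupled with independent uniform samples so that all of them agree, except with probability at most $\sum_i\delta/(2i^2)<\delta$. A valid estimate is therefore broadcast with probability at least $1-2\delta$. On the coupling event, the token takes at most $N\,T_{\rm mix}(\delta/(2N^2))$ steps, where $N$ is the sample count bounded in Theorem 1. We do not claim that this number of steps is optimal.

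## IV. Conclusion

Under a known moment bound, the expected number of independent samples needed to average a nonnegative vector is $(1+o(1))L/D$ as $\delta\to0$. The estimate is uniform over vectors, moment bounds and accuracies $\varepsilon\le1/2$, and one algorithm attains it on all vectors at once. The second-order term remains open: our upper bound adds $O(\log L)$ to $L$, while our lower bound subtracts $O(\sqrt{L\log L})$.
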